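# A BIG-Γ SMOOTHING METHOD FOR EVERY SOLVABLE P₀ MATRIX LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We embed a $P_0$ matrix linear complementarity problem of order $n$ in a Big-Γ model of order $6n+4$, whose matrix is a $P_0$ matrix bordered by one row and one column. We assume only that the problem has a solution and that two parameters of the model are large. The smoothing equations then define a trajectory which starts at $\varepsilon=1$ and converges to a solution, and a smoothing Newton algorithm converges globally. This removes, for a modified model, the boundedness assumptions of Chen and Ye. In general we do not exclude turning points or a sweep through exponentially many index sets. Neither occurs if the solution set is bounded or the matrix is column sufficient. We also give a problem near which no exact model that depends continuously on the right-hand side can have both the $P_0$ property and a nonempty bounded solution set.

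**Key words.** linear complementarity problem, $P_0$ matrix, smoothing algorithm, unbounded solution set.

**AMS subject classifications.** 65H10, 90C30, 90C33.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for vectors with
$$s=Mt+q,\qquad t,s\ge0,\qquad t^Ts=0 .$$
We take $M$ to be a $P_0$ matrix, that is, a matrix with nonnegative principal minors. Examples are the *column sufficient* matrices, for which $t_i(Mt)_i\le0$ for all $i$ implies $t_i(Mt)_i=0$ for all $i$.

Regularization and smoothing methods for this problem are usually analyzed under the following condition; see, for instance, [10, 14].

**Assumption 1.1.** *LCP$(M,q)$ has a nonempty bounded solution set.*

Chen and Ye [5] introduced a Big-Γ smoothing method with the aim of replacing it by the weakest possible condition.

**Assumption 1.2.** *LCP$(M,q)$ is solvable.*

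Their results need more than this. They obtain convergent smooth paths, for small values of the smoothing parameter, under Assumption 1.1 [5, Theorem 2.7]. They also treat certain block triangular problems in which a specified subset of the solutions is bounded [5, Theorem 2.8]. Their general convergence theorem [5, Theorem 3.3] imposes a condition on an accumulation point of the iterates. They remark that a Big-Γ model with both the $P_0$ property and a bounded solution set appears difficult to find.

Assumption 1.2 is known to suffice for several subclasses. The algorithm of Zhao and Li [23] needs nothing else for $P_*$ (sufficient) matrices, but needs a further condition for general $P_0$ matrices. Recent complexity bounds for the $P_*$ class are given in [19]. Column sufficient matrices can be treated through an artificial problem with upper bounds [18]. Lemke's method handles the $P_0$ matrices for which every feasible problem is solvable [2]. The next problem, essentially the counterexample in [10], lies outside these classes.

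**Example 1.1.** Let
$$M=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad q=\begin{pmatrix}-1\\0\end{pmatrix}.$$
Then $t=(0,1)^T$ is a solution. The smoothing equations of [5] require $t,s>0$, $t_is_i=\varepsilon^2$ and $s=Mt+q+\varepsilon(1,1)^T$. These give $s_2=t_2=\varepsilon$ and $s_1=2\varepsilon-1$. So they have no solution for $0<\varepsilon\le1/2$, whatever Γ is.

The model must therefore be changed. We construct one whose smooth trajectory leads to a solution under Assumption 1.2 alone, once its two parameters are large. As in [5], deleting the last row and column leaves a $P_0$ matrix. The difference is that the last variable acts on the other equations. It stays near zero under Assumption 1.1. In general it can move through all complementary index sets, and it cannot pass one that contains a solution. To our knowledge, no smoothing trajectory or smoothing Newton method was previously known to converge for all solvable $P_0$ matrix LCPs.

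This sweep is a continuous form of enumeration, and we do not claim a better running time than that of enumerative methods such as [16]. A polynomial bound cannot be expected, since deciding solvability of the $P_0$ matrix LCP is NP-complete [18].

Several ideas are borrowed. Exponentially long complementary paths go back to Murty [21], and their use to carry out a search appears in [1, 8, 11]. Lemma 2.3 uses an exact penalty argument of the kind in [20]. We use regular values as in [6] and semialgebraic sets as in [17].

Section 2 describes the model, proves convergence of its trajectory, and shows that the $P_0$ property cannot be kept in full. Section 3 gives an algorithm and proves its global convergence. Section 4 comments on the scope of the results.

Throughout, $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, and $\min$ and $\max$ act componentwise. The set of vectors $t$ solving LCP$(M,q)$ is written $S_0(M,q)$.

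## 2. A bordered Big-Γ smoothing model

A matrix $B$ is $P_0$ if and only if $B+D$ is nonsingular for every positive diagonal matrix $D$. It is an $R_0$ matrix if $S_0(B,0)=\{0\}$. If $B$ is $P_0$, then $B+I$ is a $P$ matrix and hence $R_0$; see [7, 18]. For an $R_0$ matrix, homogeneity and compactness give a constant $C_B$ with
$$\|x\|\le C_B\|\min(x,Bx)\|\le C_B\big(\|\min(x,Bx+p)\|+\|p\|\big)\quad\text{for all }x,p. \tag{2.1}$$
We also use the following known results.

**Lemma 2.1.** *Let $S=S_0(B,p)$ be nonempty.*

1. ([22]) *For each bounded set $X$ there is a constant $C$ with $\operatorname{dist}(x,S)\le C\|\min(x,Bx+p)\|$ for all $x\in X$.*
2. ([9, 12, 15]) *Let $B$ be $P_0$ and $S$ bounded. Then $S$ is connected. Moreover, every neighborhood of $S$ meets $S_0(B',p')$ for all $(B',p')$ close enough to $(B,p)$.*

Choose $\Gamma\ge1$ and $K>0$, and put $\Lambda=\Gamma^2$ and $A=2^{n+1}\Lambda$. The variables of the model are
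$$x=(u,v,\lambda,a,t,\zeta,w,f,\theta,\alpha),\qquad y=(\bar u,\bar v,\bar\lambda,b,\bar t,\bar\zeta,s,\bar f,\eta,\beta).$$
Latin letters denote vectors in $R^n$ and Greek letters denote scalars, so $x,y\in R^{6n+4}$. We define the affine map $y=Nx+p$ by
$$\bar u=Mu+q+v,\qquad \bar v=v-u+\Gamma e, \tag{2.2}$$
$$\bar\lambda=\lambda-\alpha+\Lambda,\qquad b_i=a_i-m_{i-1}+2^{n+1-i}(\alpha-\lambda),\quad i=1,\dots,n, \tag{2.3}$$
$$\bar t=t-u+a+M^T(b-w),\quad \bar\zeta=\zeta+\Lambda+e^T(b-w),\quad s=Mt+q+\zeta e, \tag{2.4}$$
$$\bar f=f-t+s,\qquad \eta=\theta, \tag{2.5}$$
$$\beta=K\theta-g. \tag{2.6}$$
Here $m_0=\lambda$, $m_i=a_i+b_i$ and $g=\zeta+e^T(t-f)$ are abbreviations.

Under complementarity, the blocks have the following meanings. Block (2.2) is the original problem with the penalty $v=\max(u-\Gamma e,0)$ added. Block (2.3) folds the $\alpha$-axis $n$ times, so that $a-b$ visits every orthant. Block (2.4) gives the optimality conditions, with multiplier $w$, of the strongly convex program
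$$\begin{array}{ll}\text{minimize}&\phi(t,\zeta)=\tfrac12\|t-u\|_2^2+\tfrac12\zeta^2+a^Tt+b^Ts+\Lambda\zeta\\[2pt] \text{subject to}& t\ge0,\quad \zeta\ge0,\quad s=Mt+q+\zeta e\ge0.\end{array} \tag{2.7}$$
Finally, $g$ measures the residual of the original problem, because (2.5) implies
$$g=\zeta+e^T\min(t,s)-e^T\min(f,\bar f). \tag{2.8}$$

Let $\tilde x,\tilde y$ be $x,y$ without their last components. Then (2.2)–(2.5) read
$$\tilde y=\tilde N\tilde x+\tilde p+\alpha d,$$
where $\tilde N$, $\tilde p$ and $d\neq0$ do not depend on $K$. Note that $g$ is a linear function of $\tilde x$. We write $S(\alpha)=S_0(\tilde N,\tilde p+\alpha d)$.

**Lemma 2.2.** *Let $M$ be a $P_0$ matrix.*

1. *$\tilde N$ and the matrix of (2.2) are both $P_0$ and $R_0$.*
2. *Let $\tilde y=\tilde N\tilde x+\tilde p+\alpha d$, $\|\min(\tilde x,\tilde y)\|\le\delta$ and $g\le\delta'$, where $\delta'\geq0$. Then*
$$|\zeta|\le\delta'+2n\delta,\qquad \|\min(t,Mt+q)\|\le2(\delta'+2n\delta).$$
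3. *Every solution of LCP$(N,p)$ has $\zeta=0$ and $t\in S_0(M,q)$. Apart from the trivial case $q\ge0$, the set $S_0(N,p)$ is bounded.*

*Proof.* 1. The matrix $\tilde N$ is block lower triangular. Its diagonal blocks are scalars equal to $1$ and
$$N_1=\begin{pmatrix}M&I\\-I&I\end{pmatrix},\qquad N_2=\begin{pmatrix}I&0&-M^T\\0&1&-e^T\\M&e&0\end{pmatrix}.$$
It suffices to check both properties for $N_1$ and $N_2$.

For positive diagonal $D_1,D_2$, the matrix $N_1+\operatorname{diag}(D_1,D_2)$ has the nonsingular Schur complement $M+D_1+(I+D_2)^{-1}$. Hence $N_1$ is $P_0$. A solution of LCP$(N_1,0)$ has $v=u$ and $u\in S_0(M+I,0)=\{0\}$.

The matrix $N_2$ is positive semidefinite, hence $P_0$. A solution of LCP$(N_2,0)$ has $\|t\|_2^2+\zeta^2=0$. Then $-e^Tw\ge0$, so $w=0$.

2. The $n+1$ numbers $\zeta$ and $\min(t_i,s_i)$ are at least $-\delta$. By (2.8), their sum is at most $\delta'+n\delta$. So each lies in $[-\delta,\delta'+2n\delta]$. Now use $Mt+q=s-\zeta e$.

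3. At a solution, $\theta=0$ and $g=-\beta\le0$, so part 2 gives the first assertion.

By (2.1), $u$ is bounded independently of $\alpha$, and it suffices to bound $\alpha$. Let $\alpha>A$. Then $\lambda=\alpha-\Lambda$, and induction in (2.3) gives $b_i=0$ and
$$a_i=\alpha-\Lambda-(2^n+\dots+2^{n+1-i})\Lambda\ge\alpha-A .$$
Since $(t,0)$ solves (2.7),
$$(\alpha-A)e^Tt\le\phi(t,0)\le\phi(0,\|q\|)=\tfrac12\|u\|_2^2+\tfrac12\|q\|^2+\Lambda\|q\|.$$
If $q\not\ge0$, the closed set $S_0(M,q)$ does not contain $0$. Thus $e^Tt$ is bounded away from zero, and $\alpha$ is bounded. □

The next lemma provides a value of $\alpha$ that the trajectory will be unable to cross.

**Lemma 2.3.** *Let $M$ be a $P_0$ matrix. There is $\gamma\ge1$, depending only on $M$, such that the following hold whenever LCP$(M,q)$ is solvable and $\Gamma\ge\gamma(1+\|q\|)$.*

1. *There is an integer multiple $\alpha^*$ of $\Lambda$, with $2\Lambda\le\alpha^*\le A$, such that $g=0$ on $S(\alpha^*)$.*
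2. *If $S_0(M,q)$ is bounded or $M$ is column sufficient, then $g=0$ and $t=u$ on $S(0)$.*

*Proof.* The set $S_0(M,q)$ is the union, over $J\subseteq\{1,\dots,n\}$, of the polyhedra
$$F_J=\{t\ge0:\ Mt+q\ge0,\ \ t_i=0\ (i\in J),\ \ (Mt+q)_i=0\ (i\notin J)\}.$$
Their vertices have norm at most $\gamma_1\|q\|$, where $\gamma_1$ depends only on $M$. We require $\gamma>\gamma_1$. Fix a nonempty $F_J$ and a vertex $t^*$ of it, so that $\|t^*\|<\Gamma$. By (2.1) for $N_1$, every solution $(u,v)$ of the LCP (2.2) satisfies
$$\rho:=\|t^*-u\|_2\le\gamma_2\Gamma,$$
where $\gamma_2$ depends only on $M$.

1. Put $\sigma_i=1$ for $i\in J$ and $\sigma_i=-1$ otherwise. Define integers by
$$\mu_n=1,\qquad \mu_{i-1}=\sigma_i\mu_i+2^{n+1-i},\quad i=n,\dots,1 .$$
Downward induction gives $1\le\mu_i\le2^{n+1-i}-1$. Set $\alpha^*=(1+\mu_0)\Lambda\in[2\Lambda,A]$.

At a point of $S(\alpha^*)$ we have $m_0=\lambda=\mu_0\Lambda$ and $\alpha^*-\lambda=\Lambda$. If $m_{i-1}=\mu_{i-1}\Lambda$, then (2.3) gives $a_i-b_i=\sigma_i\mu_i\Lambda$, and complementarity gives $m_i=\mu_i\Lambda$. Hence
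$$a_i\ge\Lambda,\ b_i=0\quad(i\in J),\qquad a_i=0,\ b_i\ge\Lambda\quad(i\notin J).$$
On the feasible set of (2.7), define
$$R=\zeta+\sum_{i\in J}t_i+\sum_{i\notin J}s_i\ge0 .$$
Its zero set is $F_J\times\{0\}$. The term $a^Tt+b^Ts+\Lambda\zeta$ of $\phi$ is at least $\Lambda R$, and it vanishes on that set.

Let $\xi=(t,\zeta)$ solve (2.7), let $\xi^0=(u,0)$, and let $\hat\xi$ be the Euclidean projection of $\xi$ onto $F_J\times\{0\}$. Hoffman's error bound [13] gives $\|\hat\xi-\xi\|_2\le hR(\xi)$, with $h$ depending only on $M$. From $\phi(\xi)\le\phi(t^*,0)$ we get $\|\xi-\xi^0\|_2\le\rho$. Hence $\|\hat\xi-\xi\|_2\le\|(t^*,0)-\xi\|_2\le2\rho$. Now $\phi(\xi)\le\phi(\hat\xi)$ yields
$$\begin{aligned}\Lambda R(\xi)&\le\tfrac12\|\hat\xi-\xi^0\|_2^2-\tfrac12\|\xi-\xi^0\|_2^2\\ &\le\|\hat\xi-\xi\|_2\big(\|\xi-\xi^0\|_2+\tfrac12\|\hat\xi-\xi\|_2\big)\le2h\gamma_2\Gamma R(\xi).\end{aligned}$$
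We also require $\gamma>2h\gamma_2$. Since $\Lambda=\Gamma^2$, this forces $R(\xi)=0$. By (2.8), $g=0$.

2. We first show that $v=0$ on $S_1$, the solution set of the LCP (2.2). This set is bounded and contains $(t^*,0)$, so it is connected by Lemma 2.1.

Suppose that $S_0(M,q)$ is bounded. Each $F_J$ is then the convex hull of its vertices, so every solution has norm less than Γ. The subset of $S_1$ on which $v=0$ is nonempty and closed. At its points $u\in S_0(M,q)$, so $u<\Gamma e$. Since $v=\max(u-\Gamma e,0)$ on $S_1$, the subset is also open in $S_1$. It therefore equals $S_1$.

Suppose instead that $M$ is column sufficient, and let $s^*=Mt^*+q$. On $S_1$,
$$(u-t^*)_i\big(M(u-t^*)\big)_i=-u_is_i^*-t_i^*\bar u_i-(u_i-t_i^*)v_i\le0 .$$
If $v_i>0$, then $u_i>\Gamma>t_i^*$ and the inequality is strict. Hence $v=0$.

In both cases $u\in S_0(M,q)$. On $S(0)$, equation (2.3) gives $\lambda=0$ and $a=b=0$. So $(u,0)$ is the unique solution of (2.7), and $g=0$ by (2.8). □

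We smooth every complementary pair with the Chen–Harker–Kanzow–Smale function
$$\Psi_i(x,y,\varepsilon)=\tfrac12\Big(x_i+y_i-\sqrt{(x_i-y_i)^2+4\varepsilon^2}\Big).$$
It is 1-Lipschitz in $y_i$ and in $\varepsilon$, and differs from $\min(x_i,y_i)$ by at most $\varepsilon$. For $\varepsilon>0$, it vanishes exactly when $x_i,y_i>0$ and $x_iy_i=\varepsilon^2$. With $z=(x,y)$, let
$$H(z,\varepsilon)=\begin{pmatrix}Nx+p-y\\ \Psi(x,y,\varepsilon)\end{pmatrix},\qquad G(\tilde x,\alpha,\varepsilon)=\Psi(\tilde x,\tilde N\tilde x+\tilde p+\alpha d,\varepsilon).$$
We write $H'$ and $G'$ for the Jacobians with respect to $z$ and $\tilde x$. By (2.1),
$$\|\tilde x\|\le C_{\tilde N}\big(\|G(\tilde x,\alpha,\varepsilon)\|+\varepsilon+\|\tilde p+\alpha d\|\big). \tag{2.9}$$

**Lemma 2.4.** *Let $M$ be a $P_0$ matrix.*

1. *For every $\alpha\in R$ and $\varepsilon>0$, the matrix $G'$ is nonsingular everywhere and $G(\cdot,\alpha,\varepsilon)$ has a unique zero $\tilde x(\alpha,\varepsilon)$. This zero is an analytic semialgebraic function of $(\alpha,\varepsilon)$. Every $S(\alpha)$ is nonempty.*
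2. *Let $g(\alpha,\varepsilon)$ be the value of $g$ at $\tilde x(\alpha,\varepsilon)$. There is a constant $L$ with $|\partial g/\partial\alpha|\le L$ for all $\alpha$ and all $\varepsilon>0$.*

*Proof.* 1. We have $G'=D\big(D^{-1}(I-D)+\tilde N\big)$, where $D$ is diagonal with entries in $(0,1)$. This matrix is nonsingular because $\tilde N$ is $P_0$. By (2.9), $G(\cdot,\alpha,\varepsilon)$ is proper, so Hadamard's theorem shows that it is a diffeomorphism of $R^{6n+3}$.

The zero is analytic by the implicit function theorem, and its graph is described by polynomial equations and inequalities. By (2.9), it has accumulation points as $\varepsilon\to0$, and these lie in $S(\alpha)$.

2. Fix $\varepsilon$. The uniqueness argument above, applied to $N_1$, shows that $u$ does not depend on $\alpha$. In a positive pair with product $\varepsilon^2$, each member is a 1-Lipschitz function of the difference of the two. Applying this successively in (2.3) shows that $\lambda,a,b$ are Lipschitz in $\alpha$, with a constant depending only on $n$.

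Let Δ denote the change between two values of $\alpha$. Each pair moves along a decreasing curve, so $\Delta x_i\Delta y_i\le0$. Summing over the pairs in (2.4) gives
$$\|\Delta t\|_2^2+(\Delta\zeta)^2\le-\Delta a^T\Delta t-\Delta b^T(M\Delta t+\Delta\zeta\,e).$$
Hence $t,\zeta,s$ are Lipschitz in $\alpha$, uniformly in $\varepsilon$. Since $f-\bar f=t-s$, so are $f$ and $g$. □

We now prove the main result.

**Theorem 2.5.** *Let $M$ be a $P_0$ matrix, let LCP$(M,q)$ be solvable, and let $\Gamma\ge\gamma(1+\|q\|)$. There is $K_0$, depending on $M$, $q$ and Γ, such that the following hold for every $K\ge K_0$.*

1. *The system $H(z,1)=0$ has exactly one solution $z^1$ with $\alpha\le A$.*
2. *The component $T$ of $\{(z,\varepsilon):H(z,\varepsilon)=0,\ 0<\varepsilon\le1\}$ containing $(z^1,1)$ is a bounded smooth half-open arc starting at that point. It converges to a point $(z^*,0)$, where $z^*$ solves LCP$(N,p)$ and its $t$-component solves LCP$(M,q)$. On $T$ we have $\operatorname{dist}(t,S_0(M,q))=O(\varepsilon)$.*
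3. *For some $\varepsilon^0>0$, the final part of $T$ is the graph of an analytic function $z(\varepsilon)$, $0<\varepsilon\le\varepsilon^0$, along which $H'$ is nonsingular.*
4. *If $S_0(M,q)$ is bounded or $M$ is column sufficient, then all of $T$ is such a graph, with $\varepsilon^0=1$. In this case $\alpha(\varepsilon)\le\varepsilon$ and $t(\varepsilon)-u(\varepsilon)=O(\varepsilon)$.*

*Proof.* At a zero of $G$ we have $\theta=\varepsilon$, so the last smoothing equation says that $\alpha>0$ and $\alpha(K\varepsilon-g)=\varepsilon^2$. By Lemma 2.4, the zeros of $H$ with $\varepsilon>0$ therefore correspond, through an analytic embedding, to the solutions of
$$\kappa(\alpha,\varepsilon):=\frac{g(\alpha,\varepsilon)}{\varepsilon}+\frac{\varepsilon}{\alpha}=K,\qquad \alpha,\varepsilon>0. \tag{2.10}$$
The function $\kappa$ is analytic, semialgebraic and independent of $K$. By the semialgebraic Sard theorem [3], it has finitely many critical values.

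By (2.9), $\tilde x(\alpha,\varepsilon)$ and $g(\alpha,\varepsilon)$ are bounded on $[0,A]\times(0,1]$. So for each $\varepsilon_1\in(0,1]$,
$$\kappa(\alpha,\varepsilon)\to\infty\quad\text{as }\alpha\downarrow0,\text{ uniformly for }\varepsilon\in[\varepsilon_1,1]. \tag{2.11}$$
With $\delta=(L+1)^{-1/2}\le1$, we also have
$$\frac{\partial\kappa}{\partial\alpha}\le\frac L\varepsilon-\frac{\varepsilon}{\alpha^2}<0\qquad\text{for }0<\alpha\le\delta\varepsilon. \tag{2.12}$$
At a zero of $G$ we have $\|\min(\tilde x,\tilde y)\|\le\varepsilon$. By Lemma 2.1, $\tilde x(\alpha^*,\varepsilon)$ is within $O(\varepsilon)$ of $S(\alpha^*)$, where the linear function $g$ vanishes by Lemma 2.3. Hence
$$\sup_{0<\varepsilon\le1}\kappa(\alpha^*,\varepsilon)<\infty. \tag{2.13}$$
Choose $K_0>0$ larger than this supremum, than $\max_{\delta\le\alpha\le A}\kappa(\alpha,1)$, and than every critical value of $\kappa$.

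1. The equation $\kappa(\alpha,1)=K$ has no root in $[\delta,A]$. By (2.11) and (2.12), it has exactly one root in $(0,\delta)$, and $\partial\kappa/\partial\alpha\ne0$ there.

2 and 3. Let $Z$ be the set of solutions of (2.10) with $\alpha<\alpha^*$ and $\varepsilon\le1$. No solution with $\varepsilon\le 1$ has $\alpha=\alpha^*$, so we may identify $T$ with a component of $Z$. In particular, $T$ is bounded.

Since $K$ is a regular value, $Z$ is a smooth one-dimensional manifold. By part 1, it has exactly one boundary point. Thus $T$ is diffeomorphic to $[0,\infty)$. By (2.11), each set $T\cap\{\varepsilon\ge\varepsilon_1\}$ is compact. Hence $\varepsilon\to0$ along $T$.

The set $Z$ is a semialgebraic plane curve. By cell decomposition [3], for small $\varepsilon^0$ the set $Z\cap\{\varepsilon\le\varepsilon^0\}$ is a finite disjoint union of graphs of analytic semialgebraic functions of $\varepsilon\in(0,\varepsilon^0]$. The final part of $T$ is one of these graphs, say $\alpha(\varepsilon)$. The corresponding $z(\varepsilon)$ is bounded and semialgebraic, so it has a limit $z^*$ as $\varepsilon\to0$. By continuity, $z^*$ solves LCP$(N,p)$, and Lemma 2.2 shows that its $t$-component solves LCP$(M,q)$.

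On $T$ we have $\beta>0$, that is, $g<K\varepsilon$. Lemma 2.2(2) and Lemma 2.1(1) give the distance estimate.

Differentiating $\kappa(\alpha(\varepsilon),\varepsilon)=K$ shows that $\partial\kappa/\partial\alpha\ne0$ on the graph, since otherwise $\nabla\kappa$ would vanish. In $H'$ we may eliminate $y$, and then $\tilde x$ because $G'$ is nonsingular. At a zero of $H$, the remaining scalar is
$$\frac{\beta-\alpha\,\partial g/\partial\alpha}{\alpha+\beta}=-\frac{\alpha\varepsilon}{\alpha+\beta}\,\frac{\partial\kappa}{\partial\alpha}.$$
So $H'$ is nonsingular on the graph.

4. For $0\le\alpha\le\delta\varepsilon$ and $\varepsilon\le1$, the point $\tilde x=\tilde x(\alpha,\varepsilon)$ satisfies
$$\|\min(\tilde x,\tilde N\tilde x+\tilde p)\|\le(1+\|d\|)\varepsilon.$$
By Lemmas 2.1(1) and 2.3(2), we get $|g|\le C\varepsilon$ and $\|t-u\|\le C\varepsilon$ there, with $C$ independent of $K$. Enlarge $K_0$ so that $K_0>C+1/\delta$. Then $\kappa(\delta\varepsilon,\varepsilon)<K$.

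By (2.11) and (2.12), equation (2.10) has a unique root $\alpha(\varepsilon)\in(0,\delta\varepsilon)$ for every $\varepsilon\in(0,1]$. This root is simple, and hence analytic in $\varepsilon$. Its graph is a connected subset of $T$ which contains the starting point and along which $\varepsilon\to0$. It is therefore all of $T$. □

We close the section by showing that the $P_0$ property must be given up somewhere. This explains the difficulty noted in [5].

Consider problems LCP$(N(q),p(q))$ of any fixed order, together with a map $\pi(q,x)\in R^n$. Suppose that $N$, $p$ and $\pi$ are continuous for $q$ in a neighborhood $U$ of $\bar q$. We call this an *exact model* if, for every $q\in U$ with $S_0(M,q)\ne\emptyset$,
$$\pi(q,x)\in S_0(M,q)\qquad\text{for all }x\in S_0(N(q),p(q)).$$
For fixed parameters, both the model of [5] and ours are exact, with $\pi(q,x)=t$.

**Theorem 2.6.** *Let $k\ge1$, and let $(M,\bar q)$ be the direct sum of $k$ copies of the $P_0$ matrix problem*
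$$M_0=\begin{pmatrix}0&2&1\\0&1&1\\0&0&0\end{pmatrix},\qquad q_0=\begin{pmatrix}-2\\-1\\0\end{pmatrix}.$$
*For an exact model near $\bar q$, put $\bar S=S_0(N(\bar q),p(\bar q))$.*

1. *Suppose that one bounded set meets $S_0(N(q),p(q))$ for all $q$ near $\bar q$ with $S_0(M,q)\ne\emptyset$. Then $\bar S$ has at least $2^k$ connected components.*
2. *If $\bar S$ is nonempty and bounded, then $N(\bar q)$ is not a $P_0$ matrix.*

*Proof.* 1. Consider one copy, with right-hand side $(q_1,-1,q_3)$. Every solution has $t_2=\max(1-t_3,0)$, and so $s_1=|t_3-1|+1+q_1\ge0$. For $\delta>0$ we obtain:

- At $q_0$, the vector $(0,1,0)$ is a solution, and every solution has $t_3=0$ or $t_3\ge2$.
- At $(-2,-1,\delta)$, the vector $(0,1,0)$ is a solution, and every solution has $t_3=0$.
- At $(-2-\delta,-1,0)$, the vector $(0,0,2+\delta)$ is a solution, and every solution has $t_3\ge2$.

By exactness and continuity, $\bar S$ splits into $2^k$ disjoint closed sets, according to whether $\pi(\bar q,x)$ has $t_3=0$ or $t_3\ge2$ in each copy. To see that a given one is nonempty, perturb each copy in the corresponding way and let $\delta\to0$. The perturbed models have solutions in a bounded set, and any accumulation point of these lies in the given set.

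2. Suppose that $N(\bar q)$ is $P_0$. By Lemma 2.1(2), the hypothesis of part 1 holds and $\bar S$ is connected. This is a contradiction. □

For these problems our model has a nonempty bounded solution set when its parameters are large. So one index must violate the $P_0$ property, and Theorem 2.5 shows that one is enough.

## 3. An algorithm and its global convergence

The algorithm stays near the surface $\tilde x(\alpha,\varepsilon)$, which contains the trajectory. It compares $g$ with $K\varepsilon$ to decide whether to lower $\varepsilon$ or raise $\alpha$. Only $G'$ is inverted, so turning points cause no difficulty. Steps 1–3 are modeled on [4, 5].

**Algorithm 3.1.** Fix $\sigma,\omega\in(0,1)$, $\Gamma\ge1$ and $K>0$.

*Step 0 (Initialization).* Set $\tilde x^0=0$, $\alpha^0=0$, $\varepsilon^0=1$ and $c=1+\|G(0,0,1)\|$. Repeat the following steps for $k=0,1,\dots$

*Step 1 (Newton direction).* Solve $G'(\tilde x^k,\alpha^k,\varepsilon^k)\Delta^k=-G(\tilde x^k,\alpha^k,\varepsilon^k)$.

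*Step 2 (Line search).* Set $\tilde x^{k+1}=\tilde x^k+\tau_k\Delta^k$, with the largest $\tau_k\in\{1,\omega,\omega^2,\dots\}$ such that
$$\|G(\tilde x^{k+1},\alpha^k,\varepsilon^k)\|\le(1-\sigma\tau_k)\|G(\tilde x^k,\alpha^k,\varepsilon^k)\|.$$

*Step 3 (Lowering ε).* If $\alpha^k$ is an integer multiple of Λ and $g(\tilde x^{k+1})\le K\varepsilon^k$, set $\alpha^{k+1}=\alpha^k$ and $\varepsilon^{k+1}=(1-\chi_k)\varepsilon^k$. Here $\chi_k$ is the largest element of $\{\omega,\omega^2,\dots\}$ such that
$$\|G(\tilde x^{k+1},\alpha^{k+1},\varepsilon^{k+1})\|\le c\,\varepsilon^{k+1}. \tag{3.1}$$

*Step 4 (Raising α).* Otherwise, let $\hat\alpha$ be the least integer multiple of Λ greater than $\alpha^k$. Set $\varepsilon^{k+1}=\varepsilon^k$ and $\alpha^{k+1}=\alpha^k+\chi_k(\hat\alpha-\alpha^k)$, with the largest $\chi_k\in\{1,\omega,\omega^2,\dots\}$ such that (3.1) holds.

**Lemma 3.1.** *Let $M$ be a $P_0$ matrix. For any $\Gamma\ge1$ and $K>0$, Algorithm 3.1 is well defined. If $\{\alpha^k\}$ is bounded, then:*

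1. *$\{\tilde x^k\}$ is bounded, Step 4 is executed finitely often, and $\varepsilon^k\to0$;*
2. *every accumulation point of $\{t^k\}$ solves LCP$(M,q)$, and $\operatorname{dist}(t^{k+1},S_0(M,q))=O(\varepsilon^k)$.*

*Proof.* Write $G^k=G(\tilde x^k,\alpha^k,\varepsilon^k)$, and assume inductively that $\|G^k\|\le c\varepsilon^k$. Step 1 is possible by Lemma 2.4. Since $\|\Delta^k\|\le\|(G')^{-1}\|\,\|G^k\|$, Taylor's formula gives
$$\|G(\tilde x^k+\tau\Delta^k,\alpha^k,\varepsilon^k)\|\le(1-\tau)\|G^k\|+C_k\tau^2\|G^k\|^2,\qquad0\le\tau\le1, \tag{3.2}$$
for some $C_k$. So Step 2 terminates, with $\|G(\tilde x^{k+1},\alpha^k,\varepsilon^k)\|<c\varepsilon^k$. By continuity, (3.1) holds for all small $\chi_k$.

1. The sequence $\{\tilde x^k\}$ is bounded by (2.9). Fix $\bar\varepsilon>0$, and consider the iterations with $\varepsilon^k\ge\bar\varepsilon$. By compactness, the constants $C_k$ in (3.2) can be bounded uniformly over them. Hence $\tau_k\ge\bar\tau$ for some $\bar\tau>0$, and
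$$\|G(\tilde x^{k+1},\alpha^k,\varepsilon^k)\|\le c\varepsilon^k-\nu,\qquad \nu=\sigma\bar\tau c\bar\varepsilon .$$
The function $G$ is 1-Lipschitz in $\varepsilon$ and $\|d\|$-Lipschitz in $\alpha$. Therefore:

- Step 3 takes $\chi_k\ge\omega\min\{1,\nu/(1+c)\}$.
- Step 4 either reaches $\hat\alpha$ or increases $\alpha$ by at least $\omega\nu/\|d\|$.

While $\alpha$ moves from one multiple of Λ to the next, $\varepsilon$ is constant. So each such move takes finitely many iterations. Only finitely many moves occur, because $\{\alpha^k\}$ is bounded. After the last one, Step 3 is always executed. If $\varepsilon^k\ge\bar\varepsilon>0$ held for all $k$, the bound on $\chi_k$ would make $\varepsilon^k$ decrease geometrically, which is impossible. Thus $\varepsilon^k\to0$.

2. For large $k$, the point $\tilde x^{k+1}$ satisfies $g\le K\varepsilon^k$ and $\|\min(\tilde x,\tilde y)\|\le(c+1)\varepsilon^k$. By Lemma 2.2(2),
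$$\|\min(t^{k+1},Mt^{k+1}+q)\|=O(\varepsilon^k).$$
So all accumulation points are solutions, and Lemma 2.1(1) gives the distance estimate. □

**Theorem 3.2.** *Let $M$ be a $P_0$ matrix, let LCP$(M,q)$ be solvable, and let $\Gamma\ge\gamma(1+\|q\|)$. There is $K_1$, depending on $M$, $q$ and Γ, such that for every $K\ge K_1$ we have $\alpha^k\le A$ for all $k$. Consequently, both conclusions of Lemma 3.1 hold. If $S_0(M,q)$ is bounded or $M$ is column sufficient, then Step 4 is never executed.*

*Proof.* Suppose that $\alpha^k=\alpha^*$. By (2.9), $\tilde x^{k+1}$ lies in a bounded set independent of $k$ and $K$. It also satisfies
$$\|\min(\tilde x^{k+1},\tilde N\tilde x^{k+1}+\tilde p+\alpha^*d)\|\le(c+1)\varepsilon^k.$$
By Lemmas 2.1(1) and 2.3(1), $g(\tilde x^{k+1})\le K_1\varepsilon^k$, with $K_1$ independent of $k$ and $K$. So for $K\ge K_1$, Step 3 is executed and $\alpha^{k+1}=\alpha^*$.

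The sequence $\{\alpha^k\}$ never jumps over a multiple of Λ. Hence $\alpha^k\le\alpha^*\le A$ for all $k$. For the last assertion, repeat the argument with $0$ in place of $\alpha^*$, using Lemma 2.3(2). □

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, let $K\ge K_1$ and $J_k=\{i:t_i^k\le(Mt^k+q)_i\}$. Then $F_{J_k}\ne\emptyset$ for all large $k$, so one linear feasibility problem yields an exact solution.*

*Proof.* For large $k$, the set $J_k$ is one of those that occur infinitely often. If $J$ is such a set, any accumulation point of the corresponding subsequence of $\{t^k\}$ is a solution lying in $F_J$. □

The thresholds for Γ and $K$ need not be known in advance.

**Proposition 3.4.** *Let $M$ be a $P_0$ matrix. Run Algorithm 3.1 with the pairs $(\Gamma,K)=(2^i,2^j)$, $1\le i\le j$, ordered first by $j$ and then by $i$. Abandon a run and start the next as soon as $\alpha^k>A$. Some run is never abandoned if and only if LCP$(M,q)$ is solvable, and that run satisfies both conclusions of Lemma 3.1.*

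*Proof.* A run that is never abandoned has bounded $\{\alpha^k\}$, so Lemma 3.1 applies and the problem is solvable. Conversely, let the problem be solvable, and fix $i\ge1$ with $2^i\ge\gamma(1+\|q\|)$. By Theorem 3.2, the run for $(2^i,2^j)$ is not abandoned when $j$ is large. Only finitely many runs precede it. □

## 4. Final remarks

**Remark 4.1.** The $P_0$ property of $M$ is used only in block (2.2), which is what makes the sweep unnecessary under Assumption 1.1 or column sufficiency. If this block is deleted and $u$ is replaced by $0$, the model has order $4n+4$. The proofs of Theorem 2.5(1–3) and of the results in Section 3, except for the last assertion of Theorem 3.2, then apply to an arbitrary square matrix $M$.

**Remark 4.2.** Theorems 2.5 and 3.2 cover every problem treated in Theorems 2.7 and 2.8 of [5], as well as Example 1.1. They concern a larger model, and we do not count all zeros of its smoothing equations, as [5] does. Our results are convergence guarantees only. The variable $\alpha$ may have to travel a distance of order $2^n\Gamma^2$, and we have not tested the algorithm numerically.

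## References

[1] I. Adler, C. Papadimitriou and A. Rubinstein, *On simplex pivoting rules and complexity theory*, arXiv:1404.3320, 2014.

[2] M. Aganagić and R. W. Cottle, *A constructive characterization of $Q_0$-matrices with nonnegative principal minors*, Math. Programming, 37 (1987), pp. 223–231.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] J. Burke and S. Xu, *The global linear convergence of a noninterior path-following algorithm for linear complementarity problems*, Math. Oper. Res., 23 (1998), pp. 719–734.

[5] X. Chen and Y. Ye, *On smoothing methods for the $P_0$ matrix linear complementarity problem*, SIAM J. Optim., 11 (2000), pp. 341–363.

[6] S.-N. Chow, J. Mallet-Paret and J. A. Yorke, *Finding zeroes of maps: homotopy methods that are constructive with probability one*, Math. Comp., 32 (1978), pp. 887–899.

[7] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

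[8] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, arXiv:1311.5935, 2013.

[9] F. Facchinei, *Structural and stability properties of $P_0$ nonlinear complementarity problems*, Math. Oper. Res., 23 (1998), pp. 735–745.

[10] F. Facchinei and C. Kanzow, *Beyond monotonicity in regularization methods for nonlinear complementarity problems*, SIAM J. Control Optim., 37 (1999), pp. 1150–1161.

[11] P. W. Goldberg, C. H. Papadimitriou and R. Savani, *The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions*, arXiv:1006.5352, 2010.

[12] M. S. Gowda and R. Sznajder, *Weak univalence and connectedness of inverse images of continuous functions*, Math. Oper. Res., 24 (1999), pp. 255–261.

[13] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[14] Z.-H. Huang, L. Qi and D. Sun, *Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP*, Math. Program., 99 (2004), pp. 423–441.

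[15] C. Jones and M. S. Gowda, *On the connectedness of solution sets in linear complementarity problems*, Linear Algebra Appl., 272 (1998), pp. 33–44.

[16] J. J. Júdice, A. M. Faustino and I. M. Ribeiro, *On the solution of NP-hard linear complementarity problems*, Top, 10 (2002), pp. 125–145.

[17] M. Kojima, N. Megiddo and T. Noma, *Homotopy continuation methods for nonlinear complementarity problems*, Math. Oper. Res., 16 (1991), pp. 754–774.

[18] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

[19] H. Ma, L. A. Végh and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[20] O. L. Mangasarian and R. R. Meyer, *Nonlinear perturbation of linear programs*, SIAM J. Control Optim., 17 (1979), pp. 745–752.

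[21] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Stud., 7 (1978), pp. 61–73.

[22] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

[23] Y.-B. Zhao and D. Li, *A globally and locally superlinearly convergent non-interior-point algorithm for $P_0$ LCPs*, SIAM J. Optim., 13 (2003), pp. 1195–1221.
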